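# AN ELEMENTARY PROOF OF LUCIDI'S CRITERION FOR THE LEAST NORM SOLUTION OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that two quadratic perturbations of a solvable linear program have the same solution. Lucidi showed that, if the active constraint gradients at the least 2-norm solution of the linear program are linearly independent, then the multipliers of the two perturbed problems decide whether their common solution is that point. We prove this theorem, including the recovery of the unique dual solution, from one linear identity. The proof uses no multiplier function, no auxiliary program, and neither Farkas' lemma nor the duality theorem. It also shows that the equality in Lucidi's criterion always holds, so that only signs need to be checked.

AMS Subject Classifications: 90C05, 90C20

Key Words: Linear programming, Quadratic perturbation, Least norm solution

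## SIGNIFICANCE AND EXPLANATION

A known test for recognizing the smallest solution of a linear program is justified in a few lines of linear algebra, and one of its conditions turns out to be superfluous.

## 1. INTRODUCTION

Mangasarian and Meyer [1] and Mangasarian [2] showed that a sufficiently small quadratic perturbation of a solvable linear program yields its least 2-norm solution. Friedlander and Tseng [3] studied this phenomenon for convex programs. For bounded feasible sets, González-Sanz and Nutz [4] expressed the exact threshold for the perturbation in terms of the least norm solution and the vertices.

Since the threshold is usually unknown in advance, one wants to recognize afterwards that the perturbation was small enough. The main result of Lucidi [5, Theorem 2] is such a test. It uses two perturbed problems with a common solution. A further criterion is given in [6].

The proof in [5] obtains sufficiency through an auxiliary quadratic program constrained by the optimal value. For necessity it starts from the existence of multipliers for the linear program. It then represents three multiplier vectors by the multiplier function of [7] and [8], which requires inverting a matrix built from the constraints and their squared residuals. This is the only earlier proof we know. Our comparison is with the report version of [5]; we have not seen the full text of the journal version or of [6].

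We keep Lucidi's first step, the elimination of the perturbation term between the two stationarity equations. This step already expresses the objective function in terms of the active slacks, and the theorem can be read from that expression. The signs are found by releasing one active constraint at a time. That device is the classical optimality argument at a nondegenerate vertex (see Forsgren and Wright [9, Proposition 5.1]), although our point need not be a vertex. The contribution here is the observation that these two elementary steps suffice.

Section 2 contains the theorem and its complete proof, which relies on no cited result. Section 3 is a supplement on the regularity assumption.

All vectors are real columns, $T$ denotes transposition, and inequalities between vectors hold componentwise. Row $i$ of a matrix $G$ is $G_i$, and $\|\cdot\|$ is the 2-norm. The point of least norm in a nonempty closed convex set $S$ is written $p_2(0,S)$.

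## 2. PERTURBATION OF LINEAR PROGRAMS

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, let $\bar X$ be the solution set of the linear program

$$\text{Max } c^Tx \quad \text{s.t. } x\in X=\{x: Ax\le b,\ x\ge 0\}. \tag{1}$$

We collect the constraints, their slacks and their multipliers by writing

$$G=\begin{pmatrix}A\\-I\end{pmatrix},\qquad h=\begin{pmatrix}b\\0\end{pmatrix},\qquad s(x)=h-Gx,\qquad \lambda=\begin{pmatrix}u\\v\end{pmatrix}.$$

Thus $X=\{x:s(x)\ge0\}$. The active set at $x$ is $J(x)=\{i:s_i(x)=0\}$, and the gradients of the active constraints are the rows $G_i$, $i\in J(x)$. The dual of (1) is

$$\text{Min } h^T\lambda \quad\text{s.t. } G^T\lambda=c,\ \lambda\ge0. \tag{2}$$

For $\varepsilon>0$ the perturbed problem is

$$\text{Min } \frac{\varepsilon}{2}x^Tx-c^Tx\quad\text{s.t. } x\in X, \tag{3}$$

and its Karush-Kuhn-Tucker (KKT) conditions are

$$x\in X,\qquad \lambda\ge0,\qquad \lambda_i=0\ \text{ for } i\notin J(x),\qquad G^T\lambda=c-\varepsilon x. \tag{4}$$

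THEOREM 1 (Lucidi [5, Theorem 2]). *Suppose that $\bar X\ne\emptyset$ and that the active constraint gradients at $p_2(0,\bar X)$ are linearly independent. Let $\tilde\varepsilon>0$, $\theta\in(0,1)$ and $\bar\varepsilon=\theta\tilde\varepsilon$. Suppose that one point $x^*$ satisfies (4) both with $\varepsilon=\bar\varepsilon$, $\lambda=\bar\lambda=(\bar u,\bar v)$ and with $\varepsilon=\tilde\varepsilon$, $\lambda=\tilde\lambda=(\tilde u,\tilde v)$. Then*

$$x^*=p_2(0,\bar X)\quad\Longleftrightarrow\quad \bar u\ge\theta\tilde u,\quad \bar v\ge\theta\tilde v,\quad c^Tx^*=b^T\,\frac{\bar u-\theta\tilde u}{1-\theta}.$$

*When these conditions hold, the unique solution of (2) is*

$$\mu=\frac{\bar\lambda-\theta\tilde\lambda}{1-\theta}.$$

PROOF. Put $J=J(x^*)$. Any vector $\lambda$ that vanishes outside $J$ has $\lambda^Ts(x^*)=0$, and hence

$$\lambda^Ts(x)=(G^T\lambda)^T(x^*-x)\qquad\text{for all }x\in R^n. \tag{5}$$

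By (4), $\mu$ vanishes outside $J$ and

$$(1-\theta)G^T\mu=(c-\theta\tilde\varepsilon x^*)-\theta(c-\tilde\varepsilon x^*)=(1-\theta)c.$$

So $G^T\mu=c$, and (5) gives

$$c^Tx^*-c^Tx=\mu^Ts(x)\qquad\text{for all }x\in R^n. \tag{6}$$

At $x=0$ this reads $c^Tx^*=h^T\mu$, which is the equality in the criterion. The criterion therefore reduces to $\mu\ge0$.

($\Longleftarrow$) If $\mu\ge0$, then (6) shows that $x^*\in\bar X$. Every $x\in\bar X$ then has $c^Tx=c^Tx^*$, so (5) gives

$$0\le\bar\lambda^Ts(x)=(c-\bar\varepsilon x^*)^T(x^*-x)=\bar\varepsilon\,x^{*T}(x-x^*).$$

Hence $\|x\|^2\ge\|x^*\|^2+\|x-x^*\|^2$, and $x^*=p_2(0,\bar X)$.

($\Longrightarrow$) If $x^*=p_2(0,\bar X)$, the rows of $G$ indexed by $J$ are independent. Given $i\in J$, we can thus choose $d$ with $G_id=-1$ and $G_jd=0$ for all other $j\in J$. The constraints outside $J$ hold strictly at $x^*$, so $x^*+td\in X$ for small $t>0$. By (6) and the optimality of $x^*$,

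$$t\mu_i=c^Tx^*-c^T(x^*+td)\ge0.$$

Hence $\mu\ge0$.

Finally, when the equivalent conditions hold, $\mu$ is feasible for (2), and every $\lambda$ feasible for (2) satisfies

$$h^T\lambda-h^T\mu=h^T\lambda-c^Tx^*=\lambda^Ts(x^*)\ge0. \tag{7}$$

Thus $\mu$ is optimal, and every optimal $\lambda$ vanishes outside $J$. For such a $\lambda$, the relation $G^T(\lambda-\mu)=0$ and the independence of the active rows give $\lambda=\mu$. □

REMARK. The sign conditions are not automatic. For Max $x$ subject to $-x\le-1$, $x\le2$, $x\ge0$, the values $\tilde\varepsilon=4$ and $\bar\varepsilon=2$ both give the nonoptimal point $x^*=1$. Here $\tilde u_1=3$ and $\bar u_1=1$, so $\mu_1=-1$.

The proof also gives the following form of [5, Corollary 2(i)], with two of its hypotheses removed: linear independence and the equality of objective values.

COROLLARY 1. *Let $(x^*,\bar\lambda)$ and $(x^*,\tilde\lambda)$ satisfy (4) with $\varepsilon=\theta\tilde\varepsilon$ and $\varepsilon=\tilde\varepsilon$ respectively, where $\tilde\varepsilon>0$ and $\theta\in(0,1)$. If $\bar\lambda\ge\theta\tilde\lambda$, then (1) is solvable, $x^*=p_2(0,\bar X)$, and $\mu$ solves (2).*

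PROOF. Identity (6), the implication ($\Longleftarrow$) and inequality (7) were obtained without assuming solvability or linear independence. □

## 3. THE REGULARITY ASSUMPTION

The implication ($\Longrightarrow$) needs some regularity. Consider Max $x$ subject to $x\ge0$ and two copies of $x\le1$, whose only solution is $x^*=1$. Conditions (4) hold at $x^*$ with $v=0$, both for $\tilde\varepsilon=1/2$, $\tilde u=(1/2,0)$ and for $\bar\varepsilon=1/4$, $\bar u=(0,3/4)$. Yet $\bar u_1<\theta\tilde u_1$.

The failure comes from the freedom in choosing $\bar\lambda$. To show this we use the duality theorem [10, Section 7.4]: if (1) has a solution, then so does (2), and the optimal values agree. The convex combination of multipliers used below is an idea from [1].

PROPOSITION 1. *Theorem 1 remains true if linear independence is replaced by the assumption that $\bar\lambda$ is the only vector satisfying (4) with $x=x^*$ and $\varepsilon=\bar\varepsilon$.*

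PROOF. By (6) and Corollary 1, it suffices to show that if $x^*\in\bar X$, then $\mu$ is the unique solution of (2). By the duality theorem, (2) has a solution, and every solution $\lambda$ satisfies $\lambda^Ts(x^*)=h^T\lambda-c^Tx^*=0$. The vector $\theta\tilde\lambda+(1-\theta)\lambda$ is therefore nonnegative and vanishes outside $J(x^*)$. Its image under $G^T$ is

$$\theta(c-\tilde\varepsilon x^*)+(1-\theta)c=c-\bar\varepsilon x^*.$$

By assumption this vector equals $\bar\lambda$, which means that $\lambda=\mu$. □

REMARK. Linear independence at $x^*$ implies that $\bar\lambda$ is unique, but the converse is false. For Max $x_1$ subject to $x_1\le1$, $x_1-x_2\le1$, $x\ge0$, three constraints are active at the least norm solution $(1,0)\in R^2$. For $0<\varepsilon<1$ the only multiplier at this point is $u=(1-\varepsilon,0)$, $v=0$.
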